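\documentclass[a4paper,12pt]{article}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Polynomial-time $\frac{\rho}{1-\epsilon}$-approximate equilibria for almost all players in weighted congestion games of fixed degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies weighted congestion games whose latency functions are polynomials of fixed degree $d$ with nonnegative coefficients, and whose best responses are efficiently computable. These games have $\rho$-approximate pure Nash equilibria for $\rho=d$, and for $\rho=1$ when they are unweighted. The known polynomial-time algorithms for weighted games reach only the ratio $d^{d+o(d)}$. \citet{Ren2022} reach $\frac{\rho}{1-\epsilon}$, but in pseudo-polynomial time. We close this gap for almost all players. For fixed $\epsilon\in(0,1)$ and arbitrary weights and coefficients, we compute in polynomial time a pure profile in which all but $N/\log_2N$ of the $N$ players are within a factor $\frac{\rho}{1-\epsilon}$ of a best response. A polynomial-time algorithm with $o(N/\log N)$ exceptions would yield a subexponential-time algorithm with none. For fixed $\delta>0$, we also give a polynomial-time best response dynamic that leaves at most $\delta N$ exceptions and ends in a $d^{d+o(d)}$-approximate pure Nash equilibrium of all players.
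\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

\emph{Congestion games} (\citet{Rosenthal1973}) describe selfish players who share resources that slow down as their load grows. In the \emph{weighted} version, the players contribute different amounts of load. A basic question is how stable an outcome of such a game can be computed efficiently.

For polynomial latency functions of degree at most $d$ with nonnegative coefficients, existence and computation are far apart. There is always a profile in which no player can improve by a factor of more than $d$ (\citet{CF2019}), and an exact pure Nash equilibrium exists when the game is unweighted. The best known polynomial-time guarantee for weighted games is a factor of $d^{d+o(d)}$, see \citet{Feldotto2017} and \citet{GNS2022}.

\citet{Ren2022} approached this gap with a plain best response dynamic. If the game has a suitable \emph{$\rho$-approximate potential function}, their dynamic reaches a $\frac{\rho}{1-\epsilon}$-approximate pure Nash equilibrium in $N\varpi/\epsilon$ moves, up to a logarithmic factor. Here
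\begin{equation}\label{eq:varpi}
\varpi=E\cdot A\cdot(d+1)\cdot N^d\cdot W^{d+1},
\end{equation}
$N$ and $E$ are the numbers of players and resources, $W$ is the largest ratio of two weights, and $A$ is the largest ratio of two positive coefficients. Both $A$ and $W$ can be exponential in the input size.

We ask how much of this guarantee can be kept in polynomial time when $A$ and $W$ are arbitrary. For fixed $d$ and $\epsilon$, we show that it can be kept for all but a vanishing fraction of the players.

\subsection{Our contribution}

Call a player \emph{$\alpha$-satisfied} if her cost is at most $\alpha$ times the cost of her best response. All our results concern polynomial latency functions of degree at most $d$ with nonnegative coefficients, and our runtimes assume that best responses can be computed in polynomial time. The algorithms work for each of the values
\[
\rho=d,\qquad \rho=\frac{2W(d+1)}{2W+d+1},\qquad\text{and}\qquad \rho=1\ \text{ for unweighted games}.
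\]

Our first algorithm is a best response dynamic in the game itself. It starts from an arbitrary profile and makes all but $\delta N$ players $\frac{\rho}{1-\epsilon}$-satisfied. It also makes \emph{every} player $d^{d+o(d)}$-satisfied, which is the order of the best known guarantee. Its runtime is polynomial for fixed $d$, $\epsilon$ and $\delta$, see Theorem~\ref{th:first}. The exceptions can be measured by any given mass distribution on the players. As a consequence, we can compute a lottery over pure profiles under which each individual player is $\frac{\rho}{1-\epsilon}$-satisfied with probability at least $1-2\delta$, see Corollary~\ref{cor:first}.

The exponent of $N$ in this runtime grows with $1/\delta$. Our main result is a refined algorithm that makes all but $\delta N$ players $\frac{\rho}{1-\epsilon}$-satisfied within
\[
(2d/\epsilon)^{O(d^2/\delta)}\cdot N^5\cdot\log\varpi
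\]
moves, see Theorem~\ref{th:main}. Thus $A$ and $W$ enter only logarithmically, and the exponent of $N$ is an absolute constant. For fixed $d$ and $\epsilon$, the runtime is still polynomial when $\delta=1/\log_2N$. So all but $N/\log_2N$ players can be made $\frac{d}{1-\epsilon}$-satisfied in polynomial time, and $\frac{1}{1-\epsilon}$-satisfied if the game is unweighted, see Corollary~\ref{cor:main}. This algorithm gives no guarantee to the exceptional players, and some of its moves are best responses in a game with fewer players.

Theorem~\ref{th:barrier} shows a barrier to further progress. A polynomial-time algorithm with $o(N/\log N)$ exceptions would compute approximate pure Nash equilibria of the same ratio, with no exceptions, in $2^{o(N)}$ times polynomial time.

The difficulty is that the players' costs can be spread over many orders of magnitude. A move of a cheap player may provoke a slightly more expensive one, and so on up to the top. Both algorithms stop such chains by freezing players at a cost level near which few players are found. Two things make this delicate. First, the cost levels change during the run, so the same players might be found near every level that we try. We prove that each player can do so only $O(d)$ times. Second, the resources vacated by cheap players can attract many players who are up to $N$ times more expensive. The refined algorithm therefore lets the expensive players play as if the cheap ones were absent. The return of the cheap players can only raise the cost of a deviation, and the harm it does to current strategies is small in total.

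\subsection{Related work}

\citet{Rosenthal1973} established pure Nash equilibria for unweighted games, and \citet{Fotakis2005} for weighted games with affine latency functions. Approximate potential functions go back to \citet{Chen2009}. They yield approximate equilibria of ratio $d+1$ (\citet{Hansknecht2014}), $\frac{2W(d+1)}{2W+d+1}$ (\citet{CGGS2019}) and $d$ (\citet{CF2019}). \citet{CGGPW2020} constructed games that have no $\alpha$-approximate pure Nash equilibrium for some $\alpha=\Omega(\sqrt d/\ln d)$.

Computing an exact equilibrium of an unweighted game is PLS-complete (\citet{Fabrikant2004}), even for linear latency functions (\citet{Ackermann2008}). For unrestricted latency functions, so is computing an approximate one (\citet{Skopalik2008}). \citet{Chien2011} obtained the ratio $\frac1{1-\epsilon}$ for symmetric unweighted games with bounded jumps, and \citet{Giannakopoulos2024} obtained it for randomly perturbed unweighted games.

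For worst-case unweighted games, \citet{CFGS2011} gave a polynomial-time algorithm of ratio $2+\epsilon$ for $d=1$ and $d^{O(d)}$ in general. \citet{VS2020} lowered the ratios to about $1.61$, $3.35$, $8.60$ and $27.46$ for $d=1,2,3,4$. For weighted games, \citet{CFGS2015} obtained $d^{2d+o(d)}$. This became $d^{d+o(d)}$ through the randomized algorithm of \citet{Feldotto2017} and the deterministic one of \citet{GNS2022}. All these ratios hold for every player.

Equilibrium notions that exempt a small fraction of the players are established. See \citet{Fischer2010} for nonatomic routing, \citet{ABFH2009} for imitation in symmetric congestion games, and \citet{Babichenko2016} for mixed equilibria. We know of no earlier guarantee of this kind for general weighted congestion games at the ratios above. The approximate local optima of \citet{Orlin2004} do not provide one. They measure improvements against the whole potential, and so say nothing about cheap players, who may be nearly all players.

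We use several known ideas. The phases with two improvement thresholds in our first algorithm, and the argument of Lemma~\ref{le:phase}, are adapted from \citet{CFGS2011,CFGS2015} and \citet{GNS2022}. Choosing a sparse layer is the shifting technique of \citet{Baker1994}, which our first algorithm combines with region growing as in \citet{Awerbuch1985}. The main new steps are the bounds on how long a player stays near the freezing level (Lemmas~\ref{le:stay1} and~\ref{le:stay2}), and the analysis of trials without the cheap players (Lemmas~\ref{le:trial} and~\ref{le:damage}).

\subsection{Outline of the paper}

Section~\ref{sec:model} fixes the model and collects the inequalities that both algorithms use. Section~\ref{sec:algorithms} presents and analyzes the algorithms, and Section~\ref{sec:summary} concludes. Longer proofs are in Appendix~\ref{app}.

\section{Model and Preliminaries}\label{sec:model}

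\subsection{Weighted congestion games}

A \emph{weighted congestion game} $\Gamma$ has the following components.
\begin{description}
\item[G1.] A set $\N$ of $N\ge2$ players and a set $\E$ of $E$ resources.
\item[G2.] For each $u\in\N$, a nonempty set $\Sigma_u$ of strategies, each a nonempty subset of $\E$.
\item[G3.] For each $u\in\N$, a weight $w_u$. We scale the smallest weight to $1$ and denote the largest by $W$. The game is \emph{unweighted} if $W=1$.
\item[G4.] For each $e\in\E$, a latency function $c_e:[0,\infty)\to[0,\infty)$.
\end{description}

A \emph{profile} $S=(s_u)_{u\in\N}$ assigns a strategy to every player. A \emph{subprofile} assigns strategies to some of the players, possibly all, and the others are absent. We write $S_{-R}$ for $S$ with the players of $R$ deleted. The players of $R$ put the load $x_e^R(S)=\sum_{u\in R:\,e\in s_u}w_u$ on resource $e$, and $x_e(S)$ is the load of all present players. For a present player $u$ and a set $R$ of present players, put
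\[
c_u(S)=w_u\sum_{e\in s_u}c_e(x_e(S)),\qquad
C_R(S)=\sum_{u\in R}c_u(S),\qquad
\beta_u(S)=\min_{s\in\Sigma_u}c_u(s,S_{-u}).
\]
A strategy attaining $\beta_u(S)$ is a \emph{best response}.

\begin{definition}\label{def:satisfied}
Let $\alpha\ge1$. Player $u$ is \emph{$\alpha$-satisfied} in a subprofile $S$ if $c_u(S)\le\alpha\beta_u(S)$. Otherwise, her switch to a best response is an \emph{$\alpha$-move}. A profile is an \emph{$\alpha$-approximate pure Nash equilibrium} if all players are $\alpha$-satisfied. It is an \emph{$(\alpha,\delta)$-approximate pure Nash equilibrium} if all but at most $\delta N$ players are $\alpha$-satisfied.
\end{definition}

We assume Conditions~\ref{con:poly}--\ref{con:oracle} throughout.

\begin{condition}\label{con:poly}
There is an integer $d\ge1$ such that $c_e(x)=\sum_{i=0}^da_{e,i}x^i$ for each $e\in\E$, where the coefficients of $c_e$ are nonnegative and not all zero.
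\end{condition}

\begin{condition}\label{con:oracle}
Weights and coefficients are rationals given in binary, and a best response to any subprofile can be computed in polynomial time.
\end{condition}

Best responses are easy to compute when the strategies are listed explicitly, and also when they are the paths between two nodes of a network. We place no bound on $W$, or on the largest ratio $A$ of two positive coefficients.

Let $a_{\min}$ be the smallest positive coefficient. Every cost $c_u(S)$ lies in $[a_{\min},a_{\min}\varpi]$, with $\varpi$ as in~\eqref{eq:varpi}. Note that $\log\varpi$ is polynomial in the input size. Condition~\ref{con:poly} also gives
\begin{equation}\label{eq:growth}
c_e(tx)\le t^dc_e(x)\quad\text{for }t\ge1,\qquad
c_e(tx)\ge t^dc_e(x)\quad\text{for }0\le t\le1.
\end{equation}

\subsection{Approximate potential functions}

We need approximate potential functions that are defined on subprofiles.

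\begin{definition}\label{def:potential}
A real-valued function $\Phi$ on subprofiles is a \emph{$\rho$-potential} of $\Gamma$ if
\[
c_u(S)\le\Phi(S)-\Phi(S_{-u})\le\rho\, c_u(S)
\]
for every subprofile $S$ and every player $u$ present in $S$.
\end{definition}

The standard potentials have this form. Appendix~\ref{app:known} recalls the short verification.

\begin{lemma}[\citet{Rosenthal1973,CF2019,CGGS2019}]\label{le:known}
The game $\Gamma$ has a $\rho$-potential for $\rho=d$ and for $\rho=\frac{2W(d+1)}{2W+d+1}$. If $\Gamma$ is unweighted, then it has a $1$-potential.
\end{lemma}

From now on, $\Phi$ is a $\rho$-potential for a rational $\rho\in[1,d+1]$. The algorithms use $\rho$ but never evaluate $\Phi$. For given rationals $\epsilon\in(0,1)$ and $\delta\in(0,1]$, we put
\[
\eta=\epsilon/8,\qquad q=(1+\eta)\rho.
\]
Definition~\ref{def:potential} implies
\begin{equation}\label{eq:potential}
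\Phi(S)-\Phi(s,S_{-u})\ge c_u(S)-\rho\, c_u(s,S_{-u})\qquad\forall s\in\Sigma_u.
\end{equation}
In particular, if a $q$-move of player $u$ leads from $S$ to $S'$, then
\begin{equation}\label{eq:drop}
\Phi(S)-\Phi(S')\ge\frac{\eta}{2}\,c_u(S).
\end{equation}

\subsection{The influence of a group of players}

Lemma~\ref{le:group} describes the effect of deleting a group of players. Parts b and c are versions of the partial potential estimates of \citet{CFGS2015}.

\begin{lemma}\label{le:group}
Let $R=\{u_1,\ldots,u_m\}$ be a set of players present in a subprofile $S$.
\begin{itemize}
\item[a.] The differences $c_u(S)-c_u(S_{-R})$ of the present players $u\notin R$ are nonnegative, and their sum is at most $d\,C_R(S)$.
\item[b.] $C_R(S)\le(d+1)\sum_{i=1}^mc_{u_i}(S_{-\{u_{i+1},\ldots,u_m\}})$.
\item[c.] $\frac{1}{d+1}C_R(S)\le\Phi(S)-\Phi(S_{-R})\le\rho\,C_R(S)$.
\end{itemize}
\end{lemma}

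\begin{proof}
Consider a resource $e$ with $x=x_e(S)>0$, and let $y=x_e^R(S)$. It contributes $y\,c_e(x)$ to $C_R(S)$. By~\eqref{eq:growth}, its contribution to the sum in part a is
\[
(x-y)\bigl(c_e(x)-c_e(x-y)\bigr)\le x\,c_e(x)\bigl(1-(1-y/x)^d\bigr)\le d\,y\,c_e(x).
\]
Its contribution to the sum in part b is at least
\[
y\int_0^1c_e(x-y+ty)\,dt\ge y\int_0^1c_e(tx)\,dt\ge\frac{y\,c_e(x)}{d+1}.
\]
For part c, insert $u_1,\ldots,u_m$ into $S_{-R}$ one at a time, and apply Definition~\ref{def:potential} and part b.
\end{proof}

Next we bound the effect of a change of strategies. For a load vector $y$ and $\theta>0$, define
\[
F(y)=\sum_{e\in\E}y_e\,c_e(y_e),\qquad\kappa(\theta)=\frac{(1+1/\theta)^d}{\theta}.
\]
Then $F(x^R(S))\le C_R(S)$, and $\kappa(\theta)\le3/\theta$ when $\theta\ge d$. Inequality~\eqref{eq:mix} below is a variant of the smoothness inequality in \citet[Lemma~2]{GNS2022}. We will use it with both very small and very large $\theta$.

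\begin{lemma}\label{le:mix}
Let $\theta>0$. For every $e\in\E$ and all $v,y,z\ge0$,
\begin{equation}\label{eq:mix}
v\,c_e(z+v+y)\le(1+\theta)^d\,v\,c_e(z+v)+\kappa(\theta)\,y\,c_e(y).
\end{equation}
If two profiles $S$ and $S'$ agree outside a set $R$ of players, then
\begin{itemize}
\item[a.] $c_u(s,S_{-u})\le(1+\theta)^dc_u(s,S'_{-u})+\kappa(\theta)F(x^R(S))$ for all $u\in\N$ and $s\in\Sigma_u$;
\item[b.] $C_L(S)\le(1+\theta)^dC_L(S')+\kappa(\theta)F(x^R(S))$ for all $L\subseteq\N\setminus R$.
\end{itemize}
\end{lemma}

\begin{proof}
If $y\le\theta(z+v)$, then~\eqref{eq:growth} bounds the left side of~\eqref{eq:mix} by the first term on the right. Otherwise $v\le z+v<y/\theta$, and the left side is at most $\frac y\theta\,c_e((1+\frac1\theta)y)\le\kappa(\theta)\,y\,c_e(y)$.

For part a, sum~\eqref{eq:mix} over $e\in s$ with $v=w_u$, $y=x_e^R(S)$, and $z$ the load of the players outside $R\cup\{u\}$. The load of $e$ is at most $z+v+y$ in $(s,S_{-u})$ and at least $z+v$ in $(s,S'_{-u})$. For part b, sum over all $e$ with $v=x_e^L(S)$, the same $y$, and $z$ the load of the players outside $R\cup L$.
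\end{proof}

\section{Computing $(\frac{\rho}{1-\epsilon},\delta)$-approximate pure Nash equilibria}\label{sec:algorithms}

Both algorithms maintain a set $U$ of \emph{active} players. A player who leaves $U$ is \emph{frozen} and never moves again. Each move is found with at most $N$ best response computations, so we measure runtime by the number of moves. All constants hidden in exponents $O(\cdot)$ in Theorems~\ref{th:first} and~\ref{th:main} are absolute.

\subsection{A best response dynamic with a guarantee for every player}

\subsubsection{The algorithm}

Let $\pi_u\ge0$ be arbitrary rational \emph{masses}, and write $\pi(R)=\sum_{u\in R}\pi_u$. The choice $\pi_u=1$ counts players, and $\pi_u=w_u$ measures traffic. Put
\begin{gather*}
\lambda=2(d+1)^2(4d+5)^d,\qquad p=\rho(1+4\lambda),\qquad h=2^{d+3}(d+1)\rho p,\\
g=\Bigl\lceil\kappa\bigl(\tfrac{\eta}{2d}\bigr)\frac{hpN}{\eta}\Bigr\rceil,\qquad
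k=\Bigl\lceil\frac{3\ln(d+3)}{\delta}\Bigr\rceil.
\end{gather*}
Then $q\le p=d^{d+o(d)}$ and $8hpN\le g\le N(2d/\epsilon)^{O(d)}$.

Algorithm~\ref{alg:first} works in phases. Each phase stabilizes the active players whose costs are above a floor $f_r$. It then selects a cost band $[b_r,gb_r)$ of small mass and freezes the players above this band. The players in the band are the \emph{guards} of the next phase. While a guard's cost is at least $b_r$, she moves only to gain a factor of more than $p$.

\begin{algorithm}[!ht]
\caption{A best response dynamic with guards}\label{alg:first}
\begin{algorithmic}[1]
\REQUIRE $\Gamma$, $\rho$, $\epsilon$, $\delta$, masses $\pi$, and an arbitrary profile $S$
\STATE put $U=\N$, $G=\emptyset$, $r=0$ and $b_0=2\max_uc_u(S)$
\WHILE{$U\ne\emptyset$}
\STATE put $r=r+1$ and $f_r=b_{r-1}g^{-2k}$
\WHILE{some $u\in U$ with $c_u(S)\ge f_r$ is not $\alpha_u$-satisfied, where $\alpha_u=p$ if $u\in G$ and $c_u(S)\ge b_{r-1}$, and $\alpha_u=q$ otherwise}
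\STATE update $S$ by moving $u$ to a best response
\ENDWHILE
\STATE put $n_j=\pi(\{u\in U:c_u(S)\ge b_{r-1}g^{-j}\})$ for $j=k,\ldots,2k$
\STATE pick $j\in\{k+1,\ldots,2k\}$ with $n_j-n_{j-1}\le\frac\delta2\bigl(n_{j-1}+\frac{n_{2k}}{d+2}\bigr)$, and put $b_r=b_{r-1}g^{-j}$
\STATE put $U=\{u\in U:c_u(S)<gb_r\}$, and then $G=\{u\in U:c_u(S)\ge b_r\}$
\ENDWHILE
\RETURN $S$
\end{algorithmic}
\end{algorithm}

A suitable index $j$ always exists. Otherwise the numbers $m_j=n_j+\frac{n_{2k}}{d+2}$ would satisfy $m_j>(1+\frac\delta2)m_{j-1}$ for $k<j\le2k$. Since $\ln(1+\frac\delta2)\ge\frac\delta3$, this would give $m_{2k}>(d+3)m_k\ge\frac{d+3}{d+2}n_{2k}=m_{2k}$.

\subsubsection{Runtime analysis of Algorithm~\ref{alg:first}}

Let $S^{(0)}$ be the initial profile, and let $S^{(r)}$ be the profile after phase $r$. The thresholds satisfy
\begin{equation}\label{eq:thresholds}
f_r\le b_r\le b_{r-1}g^{-k-1}=f_rg^{k-1}.
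\end{equation}
Hence the new guards have costs in $[f_r,b_{r-1})$, and are $q$-satisfied in $S^{(r)}$. All other players who remain active have costs below $b_r$. Lemma~\ref{le:phase} deduces from these two facts that the players who move later have a small total cost. Its proof is in Appendix~\ref{app:phase}.

\begin{lemma}\label{le:phase}
Each phase has at most $4\rho pNg^{2k}/\eta$ moves. Moreover, let $r\le r'$, and let $R$ be the set of players who move in phases $r+1,\ldots,r'$. Then
\[
F(x^R(S^{(r)}))\le hNb_r\qquad\text{and}\qquad F(x^R(S^{(r')}))\le hNb_r.
\]
\end{lemma}

So a frozen player hardly notices the rest of the run.

\begin{lemma}\label{le:frozen}
In the output $S^*$, every player is $2p$-satisfied. Every player who has never been a guard is $\frac{\rho}{1-\epsilon}$-satisfied.
\end{lemma}

\begin{proof}
Let $u$ be frozen after phase $r$, and put $c=c_u(S^{(r)})\ge gb_r$. She is $\alpha$-satisfied in $S^{(r)}$, where $\alpha=q$ if she has never been a guard, and $\alpha=p$ otherwise. For $\theta=\frac{\eta}{2d}$, we have $(1+\theta)^d\le1+\eta$ and $\kappa(\theta)hNb_r\le\eta c/p\le\eta c/\alpha$. Lemma~\ref{le:phase} and Lemma~\ref{le:mix}a, used in both directions, give
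\[
c_u(S^*)\le(1+2\eta)c,\qquad\frac c\alpha\le\beta_u(S^{(r)})\le(1+\eta)\beta_u(S^*)+\frac{\eta c}{\alpha}.
\]
Thus $c_u(S^*)/\beta_u(S^*)\le\alpha\frac{(1+2\eta)(1+\eta)}{1-\eta}\le\frac{\alpha}{1-4\eta}\le2p$. For $\alpha=q$, the ratio is at most $\frac{\rho}{1-5\eta}\le\frac{\rho}{1-\epsilon}$.
\end{proof}

It remains to bound the mass of the guards. Call a player \emph{counted} in phase $r$ if she is active during this phase and $c_u(S^{(r)})\ge f_r$. The counted players have mass $n_{2k}$. A player can be counted repeatedly, since her cost may fall together with the thresholds. However, a large fall needs the departure of much more expensive players, and these are soon frozen.

\begin{lemma}\label{le:stay1}
Each player is counted in at most $d+2$ phases.
\end{lemma}

\begin{proof}
Let $u$ be counted in phase $r$, so that $\beta_u(S^{(r)})\ge f_r/p$. Suppose that she is still active after phase $r'\ge r$, so that $c_u(S^{(r')})<gb_{r'}$. Apply Lemma~\ref{le:mix}a with $\theta=g^k$ to her strategy in $S^{(r')}$. With Lemma~\ref{le:phase}, this gives
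\[
\frac{f_r}{p}\le(2g^k)^d\,gb_{r'}+3g^{-k}hNb_r.
\]
By~\eqref{eq:thresholds}, the last term is at most $3hNf_r/g\le f_r/(2p)$. Since $2^{d+1}p\le g$, we get
\[
f_r\le g^{kd+2}\,b_{r'}\le f_r\,g^{k(d+1)+1-(k+1)(r'-r)}.
\]
This forces $r'-r\le d$. So $u$ is frozen after phase $r+d+1$ at the latest.
\end{proof}

\begin{theorem}\label{th:first}
Let $\Gamma$ fulfill Conditions~\ref{con:poly}--\ref{con:oracle} and have a $\rho$-potential with $\rho\in[1,d+1]$. Let $\epsilon\in(0,1)$ and $\delta\in(0,1]$. From any initial profile, Algorithm~\ref{alg:first} stops after at most
\[
\bigl(N\cdot(2d/\epsilon)^d\bigr)^{O(\log(2d)/\delta)}\cdot\log\varpi
\]
best response moves. Its output is a $2p$-approximate pure Nash equilibrium, where $2p=d^{d+o(d)}$. The players who are not $\frac{\rho}{1-\epsilon}$-satisfied have mass at most $\delta\,\pi(\N)$.
\end{theorem}

\begin{proof}
For $r\ge1$, inequality~\eqref{eq:thresholds} gives $gb_r\le b_0g^{-r}\le a_{\min}\varpi2^{-r}$. So all players are frozen within $\lceil\log_2\varpi\rceil$ phases, and Lemma~\ref{le:phase} bounds the number of moves.

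A phase appoints guards of mass $n_j-n_{j-1}\le\frac\delta2(n_{j-1}+\frac{n_{2k}}{d+2})$. The term $n_{j-1}$ is the mass frozen in this phase, so these terms sum to $\pi(\N)$ over all phases. By Lemma~\ref{le:stay1}, the terms $\frac{n_{2k}}{d+2}$ sum to at most $\pi(\N)$. Hence the guards of all phases have mass at most $\delta\,\pi(\N)$, and Lemma~\ref{le:frozen} completes the proof.
\end{proof}

\begin{corollary}\label{cor:first}
Under the assumptions of Theorem~\ref{th:first}, and for fixed $d$, $\epsilon$ and $\delta$, one can compute in polynomial time
\begin{itemize}
\item[a.] a profile $S$ with $\frac1N\sum_{u\in\N}\frac{c_u(S)}{\beta_u(S)}\le\frac{\rho}{1-\epsilon}+\epsilon$;
\item[b.] a list of $2p$-approximate pure Nash equilibria such that each player is $\frac{\rho}{1-\epsilon}$-satisfied in at least a fraction $1-2\delta$ of them.
\end{itemize}
\end{corollary}

\begin{proof}
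For part a, use unit masses and $\frac{\epsilon}{2p}$ in place of $\delta$. For part b, run the algorithm $t=\lceil\frac2\delta\log_2N\rceil$ times. Start with unit masses, and after each run double the mass of every player who is not $\frac{\rho}{1-\epsilon}$-satisfied. The final total mass is at most $N(1+\delta)^t$. So no mass is doubled more than $\log_2N+t\log_2(1+\delta)\le2\delta t$ times.
\end{proof}

\subsection{A refined algorithm with a vanishing fraction of exceptions}

\subsubsection{The algorithm}

The bands of Algorithm~\ref{alg:first} have ratio $g>N$, which is why $1/\delta$ appears in the exponent of $N$. We now use bands whose ratio $K$ does not depend on $N$. Put
\begin{gather*}
\theta_*=\frac{24(d+1)^2}{\eta},\qquad\Lambda=\frac{8(d+1)(1+\theta_*)^d}{\eta},\qquad
K=\Bigl\lceil\frac{4(d+1)^2\Lambda}{\eta}\Bigr\rceil,\\
\ell=\lceil44d/\delta\rceil+\lceil\log_KN\rceil,\qquad Q=K^\ell.
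\end{gather*}
Then $2^{d+2}q\le\Lambda\le K\le(2d/\epsilon)^{O(d)}$ and $KN\le Q\le NK^{44d/\delta+2}$. For the current profile $S$ and a threshold $T>0$, we measure the crowding near $T$ by
\begin{equation}\label{eq:crowding}
m(T)=\bigl|\{u\in U:T\le c_u(S)<KT\}\bigr|+\frac1T\sum_{u\in U:\ c_u(S)<T}c_u(S).
\end{equation}

Algorithm~\ref{alg:main} makes ordinary $q$-moves until the more expensive active players are $q$-satisfied. It then runs a \emph{trial}, which has three steps.
\begin{description}
\item[Step 1.] Choose a threshold $T$ with little crowding, and delete the set $L$ of active players whose costs are below $T$.
\item[Step 2.] Let the other active players make $q$-moves from costs of at least $T$. Record the sum $D$ of the costs from which these moves start.
\item[Step 3.] Put the players of $L$ back with their old strategies. If $D$ is small, \emph{accept} the trial and freeze the active players outside $L$. Otherwise \emph{reject} it and freeze nobody.
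\end{description}
The moves of Step 2 are kept in both cases.

\begin{algorithm}[!ht]
\caption{A refined algorithm with trials}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\Gamma$, $\rho$, $\epsilon$, $\delta$, and an arbitrary profile $S$
\ENSURE A $(\frac{\rho}{1-\epsilon},\delta)$-approximate pure Nash equilibrium
\STATE put $U=\N$
\WHILE{$U\ne\emptyset$}
\STATE put $b=\max_{u\in U}c_u(S)$ and $V=\{u\in U:c_u(S)\ge bQ^{-4}\}$
\IF{some $u\in V$ is not $q$-satisfied in $S$}
\STATE update $S$ by moving $u$ to a best response
\ELSE
\STATE pick $T\in\{bK^{-j}:j=2\ell+1,\ldots,3\ell\}$ minimizing $m(T)$
\STATE put $L=\{u\in U:c_u(S)<T\}$, $H=U\setminus L$, $Y=C_L(S)$, $Z=S_{-L}$ and $D=0$
\WHILE{some $u\in H$ with $c_u(Z)\ge T$ is not $q$-satisfied in $Z$}
\STATE put $D=D+c_u(Z)$, and update $Z$ by moving $u$ to a best response in $Z$
\ENDWHILE
\STATE update $S$ by giving the players of $H$ their strategies in $Z$
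\STATE if $D\le\Lambda Y$, then accept the trial and put $U=L$
\ENDIF
\ENDWHILE
\RETURN $S$
\end{algorithmic}
\end{algorithm}

\subsubsection{Runtime analysis of Algorithm~\ref{alg:main}}

Every trial ends, by~\eqref{eq:drop}. When we discuss a trial, $S$ and $S'$ denote the profiles before and after it, and $Z$ and $D$ denote their final values. Thus $Z=S'_{-L}$.

A move inside a trial ignores the players of $L$, and so need not lower the potential of the full game. Lemma~\ref{le:trial} shows that a rejected trial as a whole does lower it.

\begin{lemma}\label{le:trial}
Every trial satisfies $\Phi(Z)\le\Phi(S)$. A rejected trial satisfies $\Phi(S')\le\Phi(S)-\frac\eta4D$. An accepted trial satisfies $\Phi(S')-\Phi(Z)\le\Lambda Y\le b/Q$.
\end{lemma}

\begin{proof}
Deleting $L$ does not raise $\Phi$, so~\eqref{eq:drop} gives
\begin{equation}\label{eq:trial1}
\Phi(Z)\le\Phi(S)-\frac\eta2D.
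\end{equation}
Let $R=\{u_1,\ldots,u_m\}$ be the players who move in the trial, ordered by their last moves. Just after the last move of $u_i$, the players $u_1,\ldots,u_i$ and the present players outside $R$ have their strategies of $Z$. So her cost at that time is at least $c_{u_i}(Z_{-\{u_{i+1},\ldots,u_m\}})$. It is also less than the amount that this move adds to $D$. Lemma~\ref{le:group}b now gives
\[
F(x^R(S'))\le C_R(Z)\le(d+1)D.
\]
Use Lemma~\ref{le:group}c, and then Lemma~\ref{le:mix}b with $\theta=\theta_*$ and with $S$ and $S'$ exchanged. Since $\rho\le d+1$, we obtain
\begin{equation}\label{eq:trial2}
\Phi(S')-\Phi(Z)\le\rho\,C_L(S')\le\rho(1+\theta_*)^dY+\frac{3\rho(d+1)}{\theta_*}D\le\frac\eta8(\Lambda Y+D).
\end{equation}
If $D>\Lambda Y$, then adding~\eqref{eq:trial1} and~\eqref{eq:trial2} gives the claim for rejected trials. If $D\le\Lambda Y$, then the right side of~\eqref{eq:trial2} is at most $\Lambda Y\le\Lambda NT\le Q\cdot bQ^{-2}$.
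\end{proof}

We measure progress by the potential of the active players,
\[
\Psi=\Phi(S)-\Phi(S_{-U}).
\]
While $U\ne\emptyset$, Definition~\ref{def:potential} and Lemma~\ref{le:group}c give
\begin{equation}\label{eq:psi}
a_{\min}\le b\le\Psi\le\rho Nb.
\end{equation}
By~\eqref{eq:drop} and Lemma~\ref{le:trial}, no iteration of the outer loop raises $\Psi$, and an accepted trial lowers it to at most $b/Q$.

\begin{lemma}\label{le:time}
Algorithm~\ref{alg:main} stops after at most $\frac{4\rho NQ^4}{\eta}\ln(\rho N\varpi)+\Lambda N^2$ moves, including the moves inside trials.
\end{lemma}

\begin{proof}
Put $\sigma=\eta/(4\rho NQ^4)$. A move outside a trial lowers $\Psi$ by at least $\frac\eta2bQ^{-4}\ge\sigma\Psi$. A rejected trial has some number $t\ge1$ of moves and satisfies $D\ge tT\ge tbQ^{-3}$. So it multiplies $\Psi$ by at most $1-t\sigma\le\exp(-t\sigma)$. Initially $\Psi\le\rho Na_{\min}\varpi$. By~\eqref{eq:psi}, there are therefore at most $\sigma^{-1}\ln(\rho N\varpi)$ moves of these two kinds.

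An accepted trial freezes a player of cost $b$, so there are at most $N$ accepted trials. Each has at most $D/T\le\Lambda Y/T\le\Lambda N$ moves.
\end{proof}

Let $S^*$ be the output. Number the accepted trials $1,\ldots,I$. Let $b_i$ be the value of $b$ in the $i$-th of them, and let $\Psi_i$ be the value of $\Psi$ just after it. We have shown that
\begin{equation}\label{eq:decay}
\Psi_i\le b_i/Q\quad(i\le I),\qquad b_{i+1}\le\Psi_i\quad(i<I).
\end{equation}

Lemma~\ref{le:damage} is the step that saves the factor $N$ in the ratio of the bands. The deviations of a frozen player were evaluated without $L$, so no later move of $L$ can make them cheaper. Only current costs have to be controlled, and their changes can be summed over the players.

\begin{lemma}\label{le:damage}
Among the players frozen in an accepted trial, at most $m(T)$ are not $\frac{\rho}{1-\epsilon}$-satisfied in $S^*$.
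\end{lemma}

\begin{proof}
Consider accepted trial $i$. We first bound how far the costs of $H$ fall from $S$ to $Z$. By Lemma~\ref{le:group}a, deleting $L$ lowers them by at most $dY$ in total. A move from cost $c$ deletes and reinserts one player. The deletion lowers the other costs by at most $dc$ in total, the reinsertion lowers none of them, and her own cost falls by at most $c$. Hence
\begin{equation}\label{eq:fall}
\sum_{u\in H}\max\{0,\ c_u(S)-c_u(Z)\}\le dY+(d+1)D\le2(d+1)\Lambda Y.
\end{equation}

Next we bound how far they rise from $Z$ to $S^*$. Let $Z_j$ be the final subprofile of accepted trial $j$. It consists of all players frozen up to and including that trial. So $Z_i=Z=S^*_{-L}$ and $Z_I=S^*$. By the first claim of Lemma~\ref{le:trial}, $\Phi(Z_{j+1})-\Phi(Z_j)$ is at most the value of $\Psi$ just before accepted trial $j+1$, and hence at most $\Psi_j$. By~\eqref{eq:decay}, $\Psi_{j+1}\le\Psi_j/2$. Summing over $j\ge i$, and using Lemma~\ref{le:trial} again, we get
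\[
\Phi(S^*)-\Phi(S^*_{-L})\le2\Psi_i\le2\Lambda Y.
\]
Parts a and c of Lemma~\ref{le:group} then give
\begin{equation}\label{eq:rise}
\sum_{u\in H}\bigl(c_u(S^*)-c_u(Z)\bigr)\le d\,C_L(S^*)\le2d(d+1)\Lambda Y,
\end{equation}
where all terms on the left are nonnegative.

Call $u\in H$ \emph{safe} if
\[
c_u(S)\ge KT,\qquad c_u(S)-c_u(Z)\le\frac{KT}{2},\qquad c_u(S^*)-c_u(Z)\le\frac{\eta KT}{2}.
\]
The first term of~\eqref{eq:crowding} counts the players of $H$ who violate the first condition. By~\eqref{eq:fall} and~\eqref{eq:rise}, the number who violate the second or the third is at most
\[
\frac{4(d+1)\Lambda Y}{KT}+\frac{4d(d+1)\Lambda Y}{\eta KT}\le\frac YT,
\]
which is the second term of~\eqref{eq:crowding}. So at most $m(T)$ players of $H$ are unsafe.

A safe player has $c_u(Z)\ge KT/2\ge T$, and is therefore $q$-satisfied in $Z$. Since $Z=S^*_{-L}$, we have $\beta_u(Z)\le\beta_u(S^*)$. Thus
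\[
c_u(S^*)\le(1+\eta)c_u(Z)\le(1+\eta)q\,\beta_u(Z)\le\frac{\rho}{1-\epsilon}\,\beta_u(S^*).\qedhere
\]
\end{proof}

It remains to add up the crowding over the accepted trials. Lemma~\ref{le:stay2} plays the role of Lemma~\ref{le:stay1}, and is proved in Appendix~\ref{app:stay2}.

\begin{lemma}\label{le:stay2}
Every trial satisfies $m(T)\le4|V|/\ell$. Each player belongs to $V$ in at most $5d+6$ accepted trials.
\end{lemma}

We can now prove our main result.

\begin{theorem}\label{th:main}
Let $\Gamma$ fulfill Conditions~\ref{con:poly}--\ref{con:oracle} and have a $\rho$-potential with $\rho\in[1,d+1]$. Let $\epsilon\in(0,1)$ and $\delta\in(0,1]$. Then Algorithm~\ref{alg:main} computes a $(\frac{\rho}{1-\epsilon},\delta)$-approximate pure Nash equilibrium of $\Gamma$ within
\[
(2d/\epsilon)^{O(d^2/\delta)}\cdot N^5\cdot\log\varpi
\]
moves, each of which is a best response to a subprofile.
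\end{theorem}

\begin{proof}
Every player is frozen in exactly one accepted trial. By Lemmas~\ref{le:damage} and~\ref{le:stay2}, the number of players who are not $\frac{\rho}{1-\epsilon}$-satisfied in $S^*$ is at most $\frac4\ell(5d+6)N\le\frac{44d}{\ell}N\le\delta N$. The bound on the moves follows from Lemma~\ref{le:time}, since $Q\le N(2d/\epsilon)^{O(d^2/\delta)}$ and $\rho N\le\varpi$.
\end{proof}

All but at most $N$ iterations of the outer loop contain a move. The remaining work per iteration and per move is polynomial in the input size and in $\log Q$. Taking $\delta=1/\lceil\log_2N\rceil$ and using Lemma~\ref{le:known}, we obtain Corollary~\ref{cor:main}.

\begin{corollary}\label{cor:main}
Fix $d\ge1$ and $\epsilon\in(0,1)$. For every game fulfilling Conditions~\ref{con:poly}--\ref{con:oracle}, one can compute in deterministic polynomial time a profile in which all but at most $N/\log_2N$ players are $\frac{\rho}{1-\epsilon}$-satisfied, where
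\[
\rho=\min\Bigl\{d,\ \frac{2W(d+1)}{2W+d+1}\Bigr\}.
\]
For unweighted games, the same holds with $\rho=1$.
\end{corollary}

\subsection{Limits of further improvement}

The ratio in Corollary~\ref{cor:main} has to grow with $d$ for general weights. Indeed, \citet[Theorem~1]{CGGPW2020} give, for each large $d$, a game with no $\alpha$-approximate pure Nash equilibrium for some $\alpha=\Omega(\sqrt d/\ln d)$. Let it have $n$ players. In every profile of a disjoint union of its copies, at least a fraction $1/n$ of the players are not $\alpha$-satisfied.

Disjoint copies also explain the order $N/\log N$. For fixed $d$ and $\epsilon$, Theorem~\ref{th:main} with $\delta=\frac1{N+1}$ computes an approximate pure Nash equilibrium with no exceptions in $2^{O(N)}$ times polynomial time. A smaller order of exceptions in polynomial time would make this subexponential.

\begin{theorem}\label{th:barrier}
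Fix $d$ and a rational $\alpha\ge1$. Consider the explicitly given games fulfilling Conditions~\ref{con:poly}--\ref{con:oracle}, or only the unweighted ones. Suppose that a polynomial-time algorithm makes all but $o(N/\log N)$ players $\alpha$-satisfied in every game of this class. Then an $\alpha$-approximate pure Nash equilibrium of every such game can be computed in time $2^{o(N)}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
Let the algorithm leave at most $\xi(N)N/\log_2N$ exceptions, where $\xi(N)\to0$. Given a game with $n$ players, run it on $t=1,2,4,\ldots$ disjoint copies, until some copy contains no exception. This happens as soon as $\xi(nt)\,n<\log_2(nt)$, since there are then fewer than $t$ exceptions. For any $\gamma>0$ and all sufficiently large $n$, it suffices that $t\ge2^{\gamma n}$. The time is then $2^{O(\gamma n)}$ times a polynomial, where the hidden constant does not depend on $\gamma$.
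\end{proof}

We know of no such subexponential algorithm for $\alpha=\frac{\rho}{1-\epsilon}$ with small $\epsilon$, but we do not prove that none exists.

\section{Summary}\label{sec:summary}

We studied weighted congestion games with polynomial latency functions of fixed degree, nonnegative coefficients and efficiently computable best responses. For fixed $\epsilon$, the ratio $\frac{\rho}{1-\epsilon}$ that \citet{Ren2022} reach in pseudo-polynomial time can be reached in polynomial time for all but $N/\log_2N$ players, whatever the weights and coefficients are. If a fixed fraction of exceptions is allowed, then best response moves in the game itself suffice, and every player remains $d^{d+o(d)}$-satisfied. Both algorithms use the potential only through Definition~\ref{def:potential}, so a $\rho$-potential with a smaller $\rho$ would improve them at once.

This paper does not decide whether the ratio $\frac{\rho}{1-\epsilon}$ can be reached for all players in polynomial time. It also leaves open whether one polynomial-time algorithm can combine $o(N)$ exceptions with a ratio for all players that depends only on $d$.

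\newpage
\appendix
\section{Appendices: Mathematical Proofs}\label{app}

\subsection{Proof of Lemma~\ref{le:known}}\label{app:known}

For unweighted games, take $\Phi(S)=\sum_e\sum_{j=1}^{x_e(S)}c_e(j)$.

For weighted games, it suffices by linearity to treat one resource with latency $x^i$, where $0\le i\le d$. For $i=0$, take the load $x$ as the potential. Let $i\ge1$. A player of weight $w$ who joins a load $x$ pays $w\sum_{j=0}^i\binom ijx^{i-j}w^j$. Each potential below then increases by $w\sum_{j=0}^it_j\binom ijx^{i-j}w^j$, so it suffices to check that $1\le t_j\le\rho$ for all $j$.

\textbf{Case 1: $\rho=d$.} Take $\frac{i}{i+1}x^{i+1}+\frac1{i+1}\sum_vw_v^{i+1}$, where $v$ runs over the users of the resource. Then $t_j=\frac{i}{j+1}$ for $j<i$, and $t_i=1$.

\textbf{Case 2: $\rho=\frac{2W(d+1)}{2W+d+1}$.} Take $\rho\bigl(\frac{x^{i+1}}{i+1}+\frac{x^i}{2}\bigr)$. Then $t_0=\rho$, and $t_j=\rho\bigl(\frac1{j+1}+\frac1{2w}\bigr)$ for $j\ge1$. These lie in $[1,\rho]$, since $1\le w\le W$ and $\frac1\rho=\frac1{d+1}+\frac1{2W}\le1$. \hfill$\square$

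\subsection{Proof of Lemma~\ref{le:phase}}\label{app:phase}

Every move of Algorithm~\ref{alg:first} is a $q$-move and lowers $\Phi$. Hence every phase ends.

\textbf{Step 1: a single phase.} Consider phase $r$, and write $S=S^{(r-1)}$, $S'=S^{(r)}$ and $b=b_{r-1}$. Let $L$ be the set of active players who are not guards in this phase, and let $M$ be the set of guards who move in it. Put $P=L\cup M$ and $X=C_P(S)$. Recall that $C_L(S)\le Nb$, and that the players of $M$ are $q$-satisfied in $S$. We claim that
\begin{equation}\label{eq:X}
X\le2pNb.
\end{equation}

Since $S_{-P}=S'_{-P}$, Lemma~\ref{le:group}c gives
\begin{equation}\label{eq:totaldrop}
\Phi(S)-\Phi(S')\le\rho X.
\end{equation}
For $u\in M$, let $\gamma_u$ be her cost just after her last move in the phase. If this move starts from a cost below $b$, then $\gamma_u<b$. Otherwise it is a $p$-move, and lowers $\Phi$ by at least $(p-\rho)\gamma_u=4\lambda\rho\gamma_u$, by~\eqref{eq:potential}. With~\eqref{eq:totaldrop}, we obtain $\sum_{u\in M}\gamma_u\le Nb+\frac{X}{4\lambda}$.

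Order $M$ by last moves. When $u$ has made her last move, she, her predecessors, and the players outside $P$ have their strategies of $S'$. So $\gamma_u$ is at least her cost in $S'_{-L}$ with her successors deleted. Lemma~\ref{le:group}b gives
\begin{equation}\label{eq:last}
C_M(S'_{-L})\le(d+1)\Bigl(Nb+\frac{X}{4\lambda}\Bigr).
\end{equation}

Put $z_e=x_e(S_{-P})$, $y_e=x_e^P(S)$ and $v_e=x_e^M(S')$. Since the players of $M$ are $q$-satisfied in $S$, inequality~\eqref{eq:mix} yields
\[
C_M(S)\le q\sum_{u\in M}c_u(s'_u,S_{-u})\le q\sum_{e\in\E}v_e\,c_e(z_e+v_e+y_e)\le q(1+\theta)^dC_M(S'_{-L})+q\,\kappa(\theta)X.
\]
Take $\theta=4(d+1)$. As $q\le\frac98(d+1)$, we have $q\,\kappa(\theta)\le\frac9{32}\exp(\frac14)<\frac12$ and $q(d+1)(1+\theta)^d\le\lambda$. Inserting~\eqref{eq:last}, we get
\[
X\le Nb+C_M(S)\le Nb+\lambda Nb+\frac X4+\frac X2.
\]
Thus $X\le4(1+\lambda)Nb\le2pNb$, which is~\eqref{eq:X}.

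Each move lowers $\Phi$ by at least $\frac\eta2bg^{-2k}$. By~\eqref{eq:X} and~\eqref{eq:totaldrop}, the phase has at most $4\rho pNg^{2k}/\eta$ moves. Moreover, $\Phi(S')\le\Phi(S)$ and Lemma~\ref{le:group}c give $C_P(S')\le(d+1)\rho X$. The set $R_r$ of players who move in phase $r$ is contained in $P$. Hence
\begin{equation}\label{eq:onephase}
\max\bigl\{F(x^{R_r}(S^{(r-1)})),\ F(x^{R_r}(S^{(r)}))\bigr\}\le2(d+1)\rho pNb_{r-1}.
\end{equation}

\textbf{Step 2: several phases.} For finitely many load vectors $y^1,y^2,\ldots$, we have $\sum_iy_e^i\le\max_i2^iy_e^i$ on each resource. So~\eqref{eq:growth} gives
\[
F\Bigl(\sum_iy^i\Bigr)\le\sum_i2^{(d+1)i}F(y^i).
\]
Let $R=\bigcup_{i=1}^{r'-r}R_{r+i}$. Considering the first and the last of these phases in which each player moves, we see that, coordinatewise,
\[
x^R(S^{(r)})\le\sum_{i=1}^{r'-r}x^{R_{r+i}}(S^{(r+i-1)}),\qquad
x^R(S^{(r')})\le\sum_{i=1}^{r'-r}x^{R_{r+i}}(S^{(r+i)}).
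\]
Now use~\eqref{eq:onephase}, $b_{r+i-1}\le b_rg^{1-i}$ and $g\ge2^{d+2}$. Both $F(x^R(S^{(r)}))$ and $F(x^R(S^{(r')}))$ are at most
\[
2(d+1)\rho pNb_r\sum_{i\ge1}2^{(d+1)i}g^{1-i}\le2^{d+3}(d+1)\rho pNb_r=hNb_r.
\]
This proves Lemma~\ref{le:phase}. \hfill$\square$

\subsection{Proof of Lemma~\ref{le:stay2}}\label{app:stay2}

\textbf{Step 1: the crowding is small.} Sum~\eqref{eq:crowding} over the $\ell$ candidate thresholds. An active player contributes to the first term for at most one of them. Her contributions to the second term are below $1$ and decrease geometrically with ratio $1/K$, so they total at most $2$. Hence each player of $V$ contributes at most $3$.

All candidates are at least $bQ^{-3}$, and an active player outside $V$ has a cost below $bQ^{-4}$. She therefore contributes at most $2/Q$. Together, these players contribute at most $2N/Q\le1\le|V|$. The whole sum is at most $4|V|$, and so the chosen threshold satisfies $m(T)\le4|V|/\ell$.

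\textbf{Step 2: a player is in $V$ only a few times.} Let $u\in V$ in accepted trial $i$. Let $S$ and $U$ be the profile and the active set just before this trial. A trial starts only when all players of $V$ are $q$-satisfied, so $\beta_u(S)\ge b_iQ^{-4}/q$.

Suppose that $u$ is still active just before accepted trial $i'>i$, and let $S''$ be the profile at that time. The profiles $S$ and $S''$ agree outside $U$, and $F(x^U(S))\le C_U(S)\le Nb_i$. Apply Lemma~\ref{le:mix}a with $\theta=Q^5$ to her strategy in $S''$. This gives
\[
\frac{b_iQ^{-4}}{q}\le(2Q^5)^d\,c_u(S'')+3Nb_iQ^{-5}.
\]
Since $Q\ge KN\ge2^{d+2}qN$, the last term is at most half of the left side. Therefore
\[
c_u(S'')\ge\frac{b_iQ^{-5d-4}}{2^{d+1}q}\ge b_iQ^{-5d-5}.
\]
On the other hand, \eqref{eq:decay} gives $c_u(S'')\le b_{i'}\le b_iQ^{-(i'-i)}$. Thus $i'-i\le5d+5$. Taking for $i$ the first accepted trial with $u\in V$, we conclude that there are at most $5d+6$ such trials. \hfill$\square$

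\end{document}
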